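\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\LPOpt}{\mathsf{LPOpt}}
\newcommand{\RR}{\textsf{RoundRobin}}

\title{Round-Robin Rounding for Non-Martingale Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We are given several Markov chains (arms) with rewards on their states, and
may advance them a total of $B$ times. Gupta, Krishnaswamy, Molinaro and Ravi
showed that a constant fraction of the optimal expected reward can be obtained
efficiently, with no martingale assumption on the rewards. Their proof and Ma's
later, simpler one both order plays by the times a linear program assigns to
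them, and then correct this order so that long stretches of play survive. Is
there an order that needs no correction?

We show that round robin is such an order. Keep each arm with probability
$1/4$, and let the kept arms take turns, each following its own LP policy until
that policy idles. One counting argument and Markov's inequality show that this
earns $1/8$ of the LP value, for arbitrary transition graphs. With Ma's tail
bound in place of Markov's inequality, the same rule matches his ratio of
$4/27$, and extends it to multi-period actions, where his ratio was $1/12$.
\end{abstract}

\section{Introduction}

Stochastic packing problems are hard to round because a small overrun of the
budget can cost the whole reward. In the multi-armed bandit problem, an arm may
pay only on its $B$-th play, and then one play of any other arm makes it
worthless. The early approximation algorithms for budgeted learning~\cite{GM07}
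ruled this out by assuming that the rewards of each arm form a martingale.

Gupta, Krishnaswamy, Molinaro and Ravi~\cite{GKMR} gave the first
constant-factor approximation without this assumption. They also showed that a
good policy must sometimes leave an arm and return to it later. So an algorithm
has to interrupt arms, although a single badly placed interruption can be
ruinous. When should it switch?

\subsection{Results}

We give a short, self-contained proof of the main theorem of~\cite{GKMR}, with
a better constant. It appears below as Theorem~\ref{thm:main}:
\begin{quote}
\emph{For the multi-armed bandit problem with arbitrary transition graphs and
nonnegative rewards, a randomized policy earns at least $1/8$ of the value of
the time-indexed LP, and hence of the optimal adaptive policy. Its running time
is polynomial in the input size and $B$.}
\end{quote}
The model, the benchmark and the notion of running time are those
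of~\cite[Sections 4 and 5]{GKMR}. We also recover that paper's guarantees for
stochastic knapsack and for budgeted exploitation; see Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|l|}
\hline
Problem & \cite{GKMR} & \cite{Ma} & This paper\\ \hline
Bandits & $1/48$ & $4/27$ &
  $1/8$ (Sec.~\ref{sec:mab}), $4/27$ (App.~\ref{app:tail})\\ \hline
Bandits, multi-period actions & -- & $1/12$ &
  $4/27$ (App.~\ref{app:multi})\\ \hline
Bandits, $K$ exploits & $\Omega(1)$ & -- &
  $1/12$ (App.~\ref{app:exploit})\\ \hline
Correlated knapsack & $\Omega(1)$ & $1/2-\varepsilon$ (unary) &
  $1/8$ (Sec.~\ref{sec:knap})\\ \hline
\end{tabular}
\caption{Approximation ratios.}\label{tab}
\end{table}

\subsection{Why Previous Proofs Need More, and Our Technique}

An LP solution gives each arm a random timetable of plays, such that each time
step holds at most one play in expectation. The natural rounding discards most
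arms and merges the remaining timetables in order of time. This fails. An arm
that occasionally needs all $B$ steps will almost surely be interrupted by the
isolated plays that fill the rest of the timetable.

Both earlier proofs keep this order and repair it, by comparing the LP time of
a play with twice its depth in the arm. Gupta et al.\ decompose the LP solution
into strategy forests, close the gaps that come too early, bound the resulting
congestion, and schedule the connected pieces. General graphs then require an
implicit simulation of exponentially large trees. Ma~\cite{Ma}, whose proof is
the simplest we know of, removes the forests and the explicit gap filling. He
layers each arm by depth, uses a local flow decomposition to label the arm's
next play with a time, and serves the smallest label, but permits a switch only
when the current arm's label is at least twice its depth. There are therefore
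two kinds of plays to account for: those that win on priority and those that
override it. (He also uses an inequality of Samuels. It only affects the
constant, so we do not count it among our savings.)

We change the order. \emph{The priority of a play is the number of idle steps
before it in its own timetable.} This one number controls both sides of the
analysis.
\begin{itemize}
\item A play that follows $d-1$ idle steps is on time unless $d$ plays of other
arms go before it.
\item If $d$ such plays do go before it, each of the first $d$ follows fewer
than $d$ plays and fewer than $d$ idle steps in its own timetable. So they all
have LP time less than $2d$. After three quarters of the arms are discarded,
the expected number of such plays is less than $d/2$.
\end{itemize}
Markov's inequality finishes the proof. There is no depth threshold and no
second kind of play. Moreover, this order is just round robin, so we never need
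to know in advance when an arm will next be played. That removes the
decomposition and the layering as well.

\subsection{Roadmap}

Section~\ref{sec:knap} treats the knapsack problem as a warm-up.
Section~\ref{sec:mab} contains the entire proof of the main theorem, and can be
read alone. The appendices improve the constant and treat two variants.

\subsection{Related Work}

The study of approximation algorithms for adaptive stochastic knapsack began
with Dean, Goemans and Vondr\'ak~\cite{DGV}. Guha and Munagala~\cite{GM07}
rounded LPs for budgeted learning by reading a solution as a family of
single-arm policies, as we do. The time-indexed LP is from~\cite{GKMR}, and we
write it in the form used in~\cite{Ma}. Also from~\cite{GKMR} is the plan of
sampling arms and then showing, by Markov's inequality, that each play is likely
to happen by its LP time. Our contribution is the scheduling order and its
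analysis. The order is related to the least-laxity rule of real-time
scheduling~\cite{Mok}; we have not seen it used for this problem. Recently
Guha~\cite{Guha} showed that $4/27$ is the exact ratio of Ma's algorithm.

\section{Warm-up: Correlated Stochastic Knapsack}\label{sec:knap}

The argument in this section is that of~\cite[Section 2]{GKMR}. We add a cutoff
to handle cancellation, and restrict the start times so that $B$ may be given
in binary.

\subsection{Problem Definition}

Item $i$ has a random size $S_i\in[B]=\{1,\dots,B\}$ and reward $R_i\ge0$, with
an explicitly listed joint distribution. Different items are independent. A
policy runs items one at a time in slots $1,\dots,B$, and earns $R_i$ if item
$i$ finishes by slot $B$. In the version with cancellation it may abandon the
running item for good. Throughout the paper, $\Opt$ is the optimal expected
reward and $\LPOpt$ is the value of the LP at hand.

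\subsection{LP Relaxation and Rounding}

Let $C_i$ be the support of $S_i$ if cancellation is allowed, and $\{B\}$
otherwise. Let $D$ consist of the numbers $B-s+1$, where $s$ is a possible size
of some item. For $c\in C_i$ and $d\in D$, the variable $x_{i,c,d}\ge0$ stands
for starting item $i$ by slot $d$ and giving it at most $c$ slots.
\begin{align}
\max\quad & \textstyle\sum_{i,c,d} x_{i,c,d}\,
   \E\big[R_i\,\mathbf 1\{S_i\le \min(c,B-d+1)\}\big] \notag\\
& \textstyle\sum_{c,d}x_{i,c,d}\le1 && \forall i \label{k1}\\
& \textstyle\sum_{i,c}\sum_{d'\le d}x_{i,c,d'}\,\E[\min(S_i,c,d)]\le 2d
   && \forall d\in D \label{k2}
\end{align}

\begin{lemma}
$\LPOpt\ge\Opt$.
\end{lemma}
\begin{proof}
Take a deterministic optimal policy. While an item runs, the policy learns only
that it has not finished. So when it starts item $i$, say in slot $t$, its
cutoff $c'$ is already determined ($c'=B$ if it will not cancel). Label the
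item $(c,d)$ by rounding $c'$ down into $C_i$ and $t$ up into $D$. If either
rounding is impossible, the item can earn nothing and gets no label. Let
$x_{i,c,d}$ be the probability that $i$ gets label $(c,d)$. Then \eqref{k1}
holds, and the label of $i$ is independent of $(S_i,R_i)$.

The item pays exactly when $S_i\le c'$ and $t\le B-S_i+1$. The rounding changes
neither condition, so the objective equals $\Opt$. Now consider the items with
labels $(c,d')$, $d'\le d$. All but the last to start fit in $d-1$ slots, so
their values $\min(S_i,c,d)$ sum to at most $2d-1$. Taking expectations
gives~\eqref{k2}.
\end{proof}

To round an optimal solution, let each item independently draw label $(c,d)$
with probability $x_{i,c,d}/4$. Run the labeled items in increasing order of
$d$, each with its cutoff $c$.

\begin{theorem}
With or without cancellation, this policy earns at least $\LPOpt/8$ in
expectation. It runs in time polynomial in the binary input size.
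\end{theorem}
\begin{proof}
The LP has polynomial size. Suppose item $i$ draws $(c,d)$. Sum
$\min(S_j,c_j,d)$ over the other items $j$ whose labels $(c_j,d_j)$ have
$d_j\le d$. By \eqref{k2} the sum has mean at most $d/2$, so it is less than
$d$ with probability at least $1/2$, independently of $(S_i,R_i)$. In that case
no term was truncated at $d$, and $i$ starts by slot $d$. Hence we collect at
least $\frac14\cdot\frac12$ of each term of the objective.
\end{proof}

An item planned for slot $d$ has idled $d-1$ times, and this count stays fixed
while it runs. We will see that the idle count, which makes sense for any arm,
can do the job of the start time.

\section{Multi-Armed Bandits}\label{sec:mab}

\paragraph{Problem Definition.}
There are $n$ arms. Arm $i$ has a finite set of states $\cS_i$ and starts at
$\rho_i\in\cS_i$. The sets $\cS_i$ are disjoint, with union $\cS$. Playing an
arm that is in state $u$ (``playing $u$'') earns $r_u\ge0$ and moves that arm
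to state $v$ with probability $p_{u,v}$, independently of the past. The other
arms do not move. The transition graphs are arbitrary; an arm that ends is
modeled by an absorbing state with reward zero. A policy adaptively makes at
most $B$ plays, and wants to maximize its expected total reward.

\subsection{The Time-Indexed LP}

For each $u\in\cS$ and $t\in[B]$ there are variables $y_{u,t}$ and $z_{u,t}$.
\begin{align}
\max\quad & \textstyle\sum_{u,t} r_u z_{u,t} \notag\\
& y_{u,1}=\mathbf 1\{u\in\{\rho_1,\dots,\rho_n\}\} && \forall u \label{m1}\\
& y_{u,t+1}=y_{u,t}-z_{u,t}+\textstyle\sum_v z_{v,t}\,p_{v,u}
   && \forall u,\ t<B \label{m2}\\
& 0\le z_{u,t}\le y_{u,t} && \forall u,t \label{m3}\\
& \textstyle\sum_u z_{u,t}\le1 && \forall t \label{m4}
\end{align}
(The LP of~\cite{GKMR} uses arrival variables $w_{u,t}$. It is the same program
under the substitution $y_{u,t}=\sum_{t'\le t}w_{u,t'}-\sum_{t'<t}z_{u,t'}$.)

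\begin{lemma}\label{lem:valid}
$\LPOpt\ge\Opt$.
\end{lemma}
\begin{proof}
Under an optimal policy, let $y_{u,t}$ be the probability that the arm of $u$
is in state $u$ at the start of time $t$, and let $z_{u,t}$ be the probability
that $u$ is played at time $t$. Then \eqref{m1} and \eqref{m3} are immediate,
\eqref{m2} is the transition rule, and \eqref{m4} holds because at most one arm
is played at a time. The objective equals $\Opt$.
\end{proof}

\subsection{The Rounding Algorithm}

Fix an optimal solution $(y,z)$. A \emph{solo run} of an arm consists of $B$
steps. At step $t$, if the arm is in state $u$, it is played with probability
$z_{u,t}/y_{u,t}$ (where $0/0=0$). Otherwise it \emph{idles} and stays at $u$.

\begin{lemma}\label{lem:solo}
For $u\in\cS_i$, the solo run of arm $i$ plays $u$ at step $t$ with probability
$z_{u,t}$.
\end{lemma}
\begin{proof}
By \eqref{m1}, the state at step $1$ has distribution $y_{\cdot,1}$. If the
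state at step $t$ has distribution $y_{\cdot,t}$, then each $u$ is played at
that step with probability $z_{u,t}$, and by \eqref{m2} the next state has
distribution $y_{\cdot,t+1}$. The lemma follows by induction.
\end{proof}

The algorithm interleaves independent solo runs. Each arm has its own step
counter. An idle step advances that counter and uses none of the budget.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm \RR}
\begin{enumerate}
\item Keep each arm independently with probability $q=1/4$.
\item In each round $d=1,\dots,B$, give every kept arm one turn. In its turn,
an arm continues its solo run until it has taken one idle step or the run is
over.
\end{enumerate}
\end{minipage}}
\end{center}

The actual policy stops after $B$ plays. For the analysis we let it continue,
and count the reward of the first $B$ plays only. Every kept run is then
completed, since an unfinished run advances by at least one step per round. We
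may think of all $n$ runs as drawn in advance, independently of each other and
of the coins in Step~1. By construction,
\begin{equation}\label{round}
\text{a play is made in round $d$ exactly when $d-1$ idle steps precede it in
its own run.}
\end{equation}

Let $N_{i,d}$ be the number of plays made in rounds $1,\dots,d$ by arms other
than $i$. By \eqref{round}, it depends only on the coins and runs of those
other arms.

\begin{lemma}\label{lem:key}
For every arm $i$ and round $d$, we have $\Pr[N_{i,d}\ge d]\le 2q$.
\end{lemma}
\begin{proof}
Let $Z$ be the number of plays that kept arms make within the first $2d-1$
steps of their runs. By Lemma~\ref{lem:solo} and \eqref{m4},
$\E[Z]\le q(2d-1)$.

Suppose $N_{i,d}\ge d$, and consider the first $d$ plays that the algorithm
makes on arms other than $i$. In its own run, each of them is preceded by at
most $d-1$ plays and, by \eqref{round}, by at most $d-1$ idle steps. So each is
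counted by $Z$, and $Z\ge d$. By Markov's inequality this has probability at
most $2q$.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm \RR{} earns at least $\LPOpt/8\ge\Opt/8$ in expectation. It runs in
time polynomial in the input size and $B$.
\end{theorem}
\begin{proof}
Condition on the solo run of arm $i$, and consider a play in it, at step $t$
and after $d-1$ idle steps. It is play number $t-(d-1)$ of this arm. If $i$ is
kept, the play is made in round $d$. If also $N_{i,d}\le d-1$, it is among the
first $t\le B$ plays of the algorithm, so its reward is counted.

These two events are independent of each other and of the run of $i$. By
Lemma~\ref{lem:key}, both occur with probability at least $q(1-2q)=1/8$. Sum
over the plays of the run, average over the run using Lemma~\ref{lem:solo}, and
sum over $i$. The expected reward is at least
$\frac18\sum_{u,t}r_uz_{u,t}=\LPOpt/8$, and Lemma~\ref{lem:valid} gives the
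comparison with $\Opt$.

The algorithm solves an LP with $2|\cS|B$ variables and then executes at most
$nB$ steps.
\end{proof}

\section{Concluding Remarks}

To round the time-indexed LP, it is enough to switch arms exactly when the LP
policy of the current arm idles. The analysis never looks at the transition
graphs: it uses only that the runs are independent and make at most one play
per step in expectation. This is why the extensions below are short. We do not
know whether the ratio $1/2-\varepsilon$, which Ma obtains when preemption is
forbidden, can be reached when it is allowed.

\appendix

\section{Improving the Constant to $4/27$}\label{app:tail}

The idea of this appendix is Ma's~\cite{Ma}. It rests on the following theorem,
which is used only for the constant $4/27$.

\begin{theorem}[Samuels~\cite{Sam}]
Let $X_1,X_2,X_3$ be independent nonnegative random variables with means
$\mu_1\le\mu_2\le\mu_3$ of sum less than $1$. Then
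\[
\Pr[X_1+X_2+X_3<1]\ \ge\ \min_{k\in\{0,1,2\}}\ \prod_{j>k}
\Big(1-\frac{\mu_j}{1-\sum_{l\le k}\mu_l}\Big).
\]
\end{theorem}

\begin{lemma}[after Ma]\label{lem:tail}
Suppose finitely many independent nonnegative random variables each have mean
at most $1/3$, and their sum has mean at most $2/3$. Then their sum is less
than $1$ with probability at least $4/9$.
\end{lemma}
\begin{proof}
While there are at least four variables, replace the two of smallest mean by
their sum, whose mean is at most $1/3$. Padding with zeros if necessary, we may
assume there are three. We check the three products in Samuels' theorem.

For $k=0$, convexity gives $1-\mu\ge(2/3)^{3\mu}$ on $[0,1/3]$, so the product
is at least $(2/3)^2$.

For $k=1$, put $a=3\mu_2$ and $b=3\mu_3$. Since $1-\mu_1\ge(1+a+b)/3$, the
product is at least $(1+a)(1+b)/(1+a+b)^2$. This is nonincreasing in each
variable on $[0,1]^2$, so it is at least $4/9$.

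For $k=2$, we have $1-\mu_1-\mu_2\ge1/3+\mu_3\ge2\mu_3$, so the product is at
least $1/2$.
\end{proof}

\begin{theorem}\label{thm:427}
With $q=1/3$, Algorithm \RR{} earns at least $\frac4{27}\LPOpt$ in expectation.
\end{theorem}
\begin{proof}
Fix $i$ and $d$. For $j\ne i$, let $M_j$ be the number of plays of arm $j$ in
rounds $1,\dots,d$, and let $X_j=\min(M_j,d)/d$. These variables are
independent. Each has mean at most $1/3$, since it is at most $1$ and vanishes
unless $j$ is kept. As in Lemma~\ref{lem:key}, the first $\min(M_j,d)$ plays of
arm $j$ lie within the first $2d-1$ steps of its run, so
$\sum_j\E[X_j]\le\E[Z]/d\le2/3$. If $\sum_jX_j<1$ then $N_{i,d}<d$. Hence
$\Pr[N_{i,d}<d]\ge4/9$ by Lemma~\ref{lem:tail}, and the proof of
Theorem~\ref{thm:main} gives the ratio $\frac13\cdot\frac49$.
\end{proof}

\section{Bandits with Multi-Period Actions}\label{app:multi}

In Ma's more general model~\cite[Section 2]{Ma}, a play of $u$ also selects an
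action $a$, with reward $r^a_u\ge0$ and transition probabilities $p^a_{u,v}$.
A transition that lasts several periods is represented by a finite path of
\emph{bridge} states. An arm that enters a bridge state must be played again at
once. Start states are not bridge states.

His LP has variables $z^a_{u,t}\ge0$, with $z_{u,t}=\sum_az^a_{u,t}$. The
objective is $\sum_{u,a,t}r^a_uz^a_{u,t}$, the sum in \eqref{m2} becomes
$\sum_{v,a}z^a_{v,t}p^a_{v,u}$, and $z_{u,t}=y_{u,t}$ is required at bridge
states. Let a solo run choose action $a$ with probability $z^a_{u,t}/y_{u,t}$.
Lemmas~\ref{lem:valid} and~\ref{lem:solo} hold, action by action, with the same
proofs. If a run is at a bridge state after step $B$, we prolong it with plays
until it leaves the bridge.

\begin{theorem}
In this model \RR{} is a feasible policy. In expectation it earns at least
$\LPOpt/8$ with $q=1/4$, and at least $\frac4{27}\LPOpt$ with $q=1/3$.
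\end{theorem}
\begin{proof}
A run never idles or ends at a bridge state, so no turn ends at one, and the
policy is feasible. A run that plays at a step $t>B$ also played at step $B$.
So the $n$ runs still make at most one play in expectation at every step, and
$\E[Z]\le q(2d-1)$ still holds. The proofs of Lemma~\ref{lem:key} and of
Theorems~\ref{thm:main} and~\ref{thm:427} now apply as written, counting reward
only from steps $t\le B$.
\end{proof}

\section{Bandits with Budgeted Exploitation}\label{app:exploit}

In this variant~\cite[Appendix F]{GKMR}, plays earn nothing. Instead the policy
may \emph{exploit} an arm in its current state $u$, which earns $r_u$ and
retires the arm. It may make $B$ plays and, separately, $K\ge1$ exploits.

View a policy as acting at times $t=1,\dots,B+1$. At each time it exploits any
number of arms and then, if $t\le B$, plays at most one. Extend the LP to these
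times, with $z_{u,B+1}=0$, and add variables $x_{u,t}\ge0$ for exploiting $u$
at time $t$. Subtract $x_{u,t}$ from the right side of \eqref{m2}, require
$z_{u,t}+x_{u,t}\le y_{u,t}$ and $\sum_{u,t}x_{u,t}\le K$, and maximize
$\sum_{u,t}r_ux_{u,t}$. The proof of Lemma~\ref{lem:valid}, with $y$ counting
only unretired arms, gives $\LPOpt\ge\Opt$.

A solo run now has up to $B+1$ steps, and a third option at each: with
probability $x_{u,t}/y_{u,t}$ it exploits and ends. By the induction in
Lemma~\ref{lem:solo}, it plays $u$ at step $t$ with probability $z_{u,t}$ and
exploits it with probability $x_{u,t}$. Run \RR{} for $B+1$ rounds with
$q=1/6$, stopping just before either budget would be exceeded.

\begin{theorem}
This policy earns at least $\LPOpt/12$ in expectation.
\end{theorem}
\begin{proof}
As before, we analyze the algorithm without stopping it. Condition on arm $i$
being kept, and on its run, which we suppose exploits at step $t$ in round $d$.
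The arm makes $t-d$ plays before this exploit. If $N_{i,d}<d$, then at most
$t-1\le B$ plays in all precede it. By Lemma~\ref{lem:key}, this condition
fails with probability at most $1/3$. The other arms make at most $K/6$
exploits in expectation, so they make $K$ or more with probability at most
$1/6$. The exploit therefore respects both budgets with probability at least
$1/2$. Since $i$ is kept with probability $1/6$, the expected reward is at
least $\frac1{12}\sum_{u,t}r_ux_{u,t}$.
\end{proof}

\end{document}
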